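# A Pathwise Convergence Proof for Gossip-Based Nash Equilibrium Seeking in Strictly Monotone Graphical Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof that the gossip algorithm of Salehisadaghiani and Pavel converges almost surely to the Nash equilibrium of a graphical game. As in their theorem, the action sets are compact intervals, each cost is convex in its player's action, and the pseudo-gradient is strictly monotone. The communication graph lies between the interference graph and a maximal triangle-free spanning subgraph of it, and each player's step size is the reciprocal of that player's update count. Their Lipschitz assumption is relaxed to continuity. Probability enters the proof once, through the strong law of large numbers. The rest is deterministic and applies to every schedule in which each communication link has a positive limiting frequency. The argument also covers their finite-difference variant under its additional smoothness and summability conditions. For random gossip with exact gradients, it shows that the players' estimates are almost surely within $O(\log k/k)$ of the current actions.

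## I. INTRODUCTION

In a graphical game, an *interference graph* specifies which actions enter each player's cost. A player who cannot observe these actions must estimate them from messages sent over a *communication graph*, which may be sparser. Salehisadaghiani and Pavel [1] designed an algorithm for this setting. At each iteration, two random neighbors average their common estimates and take projected gradient steps. The main result of [1], its Theorem 2, is that the actions converge almost surely to the Nash equilibrium when the pseudo-gradient is strictly monotone and Lipschitz and the two graphs are suitably related.

A proof has to deal with two difficulties. Gradients are evaluated at estimates rather than at the true actions. Moreover, players move at different times with different step sizes, whereas monotonicity controls only a sum in which all players have equal weight. In this work both difficulties are resolved by looking at the iterations between $\theta n$ and $n$, for $\theta<1$ close to $1$. In such a window every link is used, the actions move very little, and all players accumulate asymptotically the same total step size.

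*Literature review.* The theorem was announced in [2] and extends the result of [3] for complete interference graphs. The proof in [1] first shows that the estimates approach their network average with square-summable error. This rests on a spectral analysis of a generalized communication matrix. It then replaces the random step sizes by deterministic ones, up to a summable error, by an argument imported from [3]. The proof uses six auxiliary lemmas and invokes the Robbins–Siegmund supermartingale lemma three times.

The same general scheme is used in distributed optimization [4], [5] and in aggregative games [6]. The directed-graph extension [7] also follows it and refers to [3] for the main steps. More flexible assignments of estimates are studied in [8], for different, synchronous algorithms and under strong monotonicity. We know of no earlier proof of the theorem of [1] that departs from the spectral and supermartingale scheme.

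The ideas combined here have precedents.

- Comparing each estimate with the true action is the leader-following viewpoint, used by Ye and Hu [9] for continuous-time Nash equilibrium seeking.
- That local clocks equalize accumulated step sizes is due to Borkar [10]; see also [11]. Those works use it to identify a limiting differential equation. We need only the case of harmonic sums.
- Lemma 2 below is an instance of the classical theory of paracontracting matrices [12]. Related contraction results for deterministic averaging appear in [13], [14].
- Working on a fixed sample path, and examining a Lyapunov function on the limit set, are familiar from stochastic approximation [15], [16]. Our last step is a direct discrete version of that reasoning.

No result from these works is assumed in our proofs.

*Contributions.* We prove [1, Theorem 2] in full from two elementary lemmas, one on harmonic sums and one on products of averaging maps. The proof uses no eigenvalues, conditional expectations, supermartingales, concentration estimates or differential equations. The saving comes from needing less: the estimation errors only have to tend to zero, and the update frequencies only have to converge, with no rate in either case. As a result, Lipschitz continuity can be weakened to continuity, and random gossip can be replaced by any schedule with positive limiting link frequencies. Short supplements recover the finite-difference result [1, Theorem 3] and the summability conclusions of [1, Theorem 1]. The constant step size analysis of [1] is not treated.

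Sections II and III state the game and the algorithm. Section IV and the Appendix contain the whole proof of the main theorem. Sections V and VI contain the two supplements.

### A. Notations and Notions

Vector norms are Euclidean, and $T_K$ is the Euclidean projection onto a closed convex set $K$. It is non-expansive and fixes the points of $K$. Edges are written as unordered pairs. A triangle-free spanning subgraph of $G$ is *maximal* if adding any further edge of $G$ creates a triangle.

## II. PROBLEM STATEMENT

Let $V=\{1,\dots,N\}$, $N\ge2$, be the set of players. Let $G_I(V,E_I)$ and $G_C(V,E_C)$ be the interference and communication graphs. Write $N_I(i)$ and $N_C(i)$ for the neighbors of $i$ in these graphs, and set $\tilde N_I(i):=N_I(i)\cup\{i\}$.

Player $i$ chooses $x_i\in\Omega_i\subset\mathbb R$ to minimize $J_i(x_i,x^i_{-i})$, where $x^i_{-i}:=(x_l)_{l\in N_I(i)}$. A Nash equilibrium is a point of $\Omega:=\prod_i\Omega_i$ at which no player can lower its cost by changing only its own action.

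**Assumption 1.** $G_I$ is undirected and connected.

**Assumption 2.** $G_m\subseteq G_C\subseteq G_I$ for some maximal triangle-free spanning subgraph $G_m$ of $G_I$.

By maximality, the endpoints of every edge of $G_I$ are joined in $G_C$ by a path of length one or two. This fact and the inclusion $G_C\subseteq G_I$ are all that we use from Assumption 2.

**Assumption 3.** Each $\Omega_i$ is non-empty, compact and convex. Each $J_i$ is continuous, and is convex and continuously differentiable in $x_i$.

The pseudo-gradient $F:\Omega\to\mathbb R^N$ has components $F_i:=\nabla_{x_i}J_i$. The component $F_i$ depends only on the coordinates in $\tilde N_I(i)$, and we also regard it as a function of those coordinates.

**Assumption 4.** $(F(x)-F(y))^T(x-y)>0$ for all distinct $x,y\in\Omega$.

**Assumption 5.** $F$ is continuous on $\Omega$.

**Remark 1.** Assumptions 1–4 are those of [1]. Assumption 5 of [1] asks that $F_i$ be Lipschitz in $x_i$ and in $x^i_{-i}$, with constants independent of the other argument. It implies ours.

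By compactness, $F$ is uniformly continuous, and there is $C>0$ with $|F_i|\le C$ for all $i$.

By convexity, $x^*\in\Omega$ is a Nash equilibrium exactly when $F(x^*)^T(x-x^*)\ge0$ for all $x\in\Omega$. Such a point exists by Brouwer's theorem applied to $x\mapsto T_\Omega[x-F(x)]$. Assumption 4 then gives

$$
F(x)^T(x-x^*)>0\qquad\text{for all }x\in\Omega\setminus\{x^*\},\tag{1}
$$

which also shows that $x^*$ is the only equilibrium.

## III. ASYNCHRONOUS GOSSIP-BASED ALGORITHM

We recall the algorithm of [1]. Iterations are numbered $k=1,2,\dots$

1- ***Initialization Step:*** Player $i$ stores a temporary estimate $\tilde x^i_l(k)\in\Omega_l$ for each $l\in\tilde N_I(i)$. Its own entry is its action, $\tilde x^i_i(k)=x_i(k)$. The values at $k=1$ are arbitrary.

2- ***Gossiping Step:*** An edge $e_k=\{i,j\}\in E_C$ is selected. Player $i$ forms

$$
\hat x^i_l(k)=\tfrac12\big(\tilde x^i_l(k)+\tilde x^j_l(k)\big),\qquad l\in N_I(i)\cap\tilde N_I(j),\tag{2}
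$$

and player $j$ does the same with $i$ and $j$ exchanged. Every other entry of $\hat x(k)$ is copied from $\tilde x(k)$. In particular, gossip does not change any action.

3- ***Local Step:*** For every $i\in V$,

$$
x_i(k+1)=T_{\Omega_i}\big[x_i(k)-a_{k,i}\,g_i(k)\big],\qquad g_i(k):=F_i(\hat x^i(k)),\tag{3}
$$

where

$$
a_{k,i}:=\begin{cases}1/\nu_k(i),& i\in e_k,\\ 0,& i\notin e_k,\end{cases}
\qquad \nu_k(i):=|\{t\le k: i\in e_t\}|.\tag{4}
$$

Then $\tilde x^i_i(k+1)=x_i(k+1)$, and $\tilde x^i_l(k+1)=\hat x^i_l(k)$ for $l\ne i$.

All estimates of $x_l$ stay in the convex set $\Omega_l$. Hence $|g_i(k)|\le C$, and

$$
|x_i(k+1)-x_i(k)|\le C\,a_{k,i}.\tag{5}
$$

In [1] the edges are selected by *random gossip*: independently at each iteration, a uniformly chosen player contacts a uniformly chosen neighbor in $G_C$. The convergence proof needs only the following property.

**Definition 1.** A schedule $(e_k)$ is *regular* if, for every $e\in E_C$, the limit $q_e:=\lim_{n\to\infty}\frac1n|\{k\le n:e_k=e\}|$ exists and is positive.

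By the strong law of large numbers, random gossip is almost surely regular, with $q_{\{i,j\}}=\frac1N\big(\frac1{|N_C(i)|}+\frac1{|N_C(j)|}\big)$.

## IV. CONVERGENCE FOR DIMINISHING STEP SIZE

We proceed in two parts:

1. Section IV-A shows that the estimates approach the current actions.
2. Section IV-B shows that the actions approach $x^*$.

Both parts use the same windows. For $\theta\in(0,1)$, put

$$
\tau:=\log(1/\theta),\qquad m=m(n):=\lceil\theta n\rceil,\qquad K_n:=\{m,\dots,n-1\}.
$$

**Lemma 1.** *For a regular schedule, $a_{k,i}=O(1/k)$ for every $i$. Moreover, for each fixed $\theta\in(0,1)$:*

*i) for all large $n$, every edge of $G_C$ is selected during $K_n$;*

*ii) $\sum_{k\in K_n}a_{k,i}\to\tau$ as $n\to\infty$, for every $i\in V$.*

*Proof.* See Appendix.

The limit in ii) is the same for all players, however unequal their update frequencies are.

### A. Convergence of Temporary Estimates to the Actions

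Define the estimation errors $u^i_l(k):=\tilde x^i_l(k)-x_l(k)$. The array $u(k)$ lies in the Euclidean space

$$
\mathcal U:=\big\{(u^i_l)_{i\in V,\;l\in\tilde N_I(i)}\;:\;u^l_l=0\text{ for all }l\in V\big\}.
$$

Let $A_e:\mathcal U\to\mathcal U$ be the linear map that applies the gossiping step on edge $e$ to an array. Averaging commutes with subtracting $x_l(k)$ from all estimates of $x_l$, so $\hat x^i_l(k)-x_l(k)=(A_{e_k}u(k))^i_l$. Therefore

$$
u(k+1)=A_{e_k}u(k)-d(k),\qquad \|d(k)\|\le NC\sum_{l\in V}a_{k,l}.\tag{6}
$$

Here $d^i_l(k):=x_l(k+1)-x_l(k)$ for $i\ne l$, and $d^l_l(k):=0$. The bound follows from (5), since each increment appears in fewer than $N$ entries.

**Lemma 2.** *Under Assumptions 1 and 2, each $A_e$ is non-expansive. Moreover, there is $\rho<1$ such that $\|Pu\|\le\rho\|u\|$ for every $u\in\mathcal U$ and every finite product $P$ of these maps in which each $A_e$, $e\in E_C$, occurs at least once.*

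*Proof.* See Appendix.

**Theorem 1.** *Under Assumptions 1–3 and 5, $u(k)\to0$ for every regular schedule.*

*Proof.* Suppose that $e_s,\dots,e_{n-1}$ include every edge of $G_C$. Iterating (6) and applying Lemma 2 gives

$$
\|u(n)\|\le\rho\,\|u(s)\|+NC\sum_{l\in V}\sum_{k=s}^{n-1}a_{k,l}.\tag{7}
$$

Let $\Lambda:=\limsup_n\|u(n)\|$, which is finite because $\Omega$ is bounded. By Lemma 1 we may take $s=m(n)$ for large $n$, and we obtain $\Lambda\le\rho\Lambda+N^2C\tau$. Letting $\theta\to1$ gives $\Lambda=0$. $\blacksquare$

### B. Convergence of the Actions to the Nash Equilibrium

**Theorem 2.** *Under Assumptions 1–5, the algorithm (2)–(4) satisfies $x(k)\to x^*$ for every initialization and every regular schedule. In particular, under random gossip, $x(k)\to x^*$ almost surely.*

*Proof.*

***Procedure:*** *We take a limit point $y$ of the actions that is farthest from $x^*$, and look back over a short window from a time when the actions are near $y$. If $y\ne x^*$, the distance to $x^*$ has dropped by a fixed amount during that window. This contradicts the choice of $y$.*

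Put $D(k):=\|x(k)-x^*\|^2$ and

$$
\varphi_i(x):=F_i(x)(x_i-x_i^*),\qquad
\psi_i(k):=g_i(k)\big(x_i(k)-x_i^*\big)-\tfrac12a_{k,i}\,g_i(k)^2 .
$$

By non-expansiveness, $|x_i(k+1)-x_i^*|\le|x_i(k)-x_i^*-a_{k,i}g_i(k)|$. Squaring and summing over $i$ yields

$$
D(k+1)\le D(k)-2\sum_{i\in V}a_{k,i}\,\psi_i(k).\tag{8}
$$

By Theorem 1, $|\hat x^i_l(k)-x_l(k)|\le\|A_{e_k}u(k)\|\le\|u(k)\|\to0$. Since $F$ is uniformly continuous, $\Omega$ is bounded and $a_{k,i}\to0$, it follows that

$$
\psi_i(k)-\varphi_i(x(k))\to0\qquad\text{for every }i.\tag{9}
$$

Let $L:=\limsup_nD(n)$. By compactness there are $y\in\Omega$ with $\|y-x^*\|^2=L$ and an infinite set $S$ of indices along which $x(n)\to y$.

Fix $\varepsilon>0$. By continuity, we can fix $\theta$ so close to $1$ that, for $x\in\Omega$,

$$
\max_l|x_l-y_l|\le2C\tau\quad\Longrightarrow\quad\varphi_i(x)\ge\varphi_i(y)-\varepsilon\ \text{ for all }i.\tag{10}
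$$

For $k\in K_n$, (5) gives

$$
|x_l(k)-y_l|\le|x_l(n)-y_l|+C\sum_{t\in K_n}a_{t,l}.
$$

The right side does not depend on $k$, and by Lemma 1 it tends to $C\tau$ along $S$. Also $m(n)\to\infty$. So for all large $n\in S$, (9) and (10) give $\psi_i(k)\ge\varphi_i(y)-2\varepsilon$ for all $i\in V$ and $k\in K_n$. Summing (8) over $K_n$, we get

$$
D(n)\le D(m)-2\sum_{i\in V}\big(\varphi_i(y)-2\varepsilon\big)\sum_{k\in K_n}a_{k,i}.
$$

Let $n\to\infty$ along $S$. Then $D(n)\to L$ and $\limsup D(m)\le L$, and each inner sum tends to $\tau$. Hence

$$
L\le L-2\tau\big(F(y)^T(y-x^*)-2N\varepsilon\big).
$$

Since $\tau>0$, we have $F(y)^T(y-x^*)\le2N\varepsilon$. As $\varepsilon$ was arbitrary, (1) forces $y=x^*$. Thus $L=0$. $\blacksquare$

By Remark 1, Theorem 2 contains [1, Theorem 2].

**Remark 2.** In [1] the step sizes are first described as square summable but not summable, and then specified as $1/\nu_k(i)$. The proof there uses this specific rule, as ours does. The two summability conditions alone would not suffice, as the following example shows.

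Let $G_C=G_I$ be the path 1–2–3, let $\Omega_i=[-1,1]$, and take

$$
J_1=\tfrac14x_1^2+x_1x_2,\qquad J_2=\tfrac14x_2^2-x_1x_2,\qquad J_3=\tfrac14x_3^2 .
$$

Then $F$ is linear and strongly monotone. Fix a regular schedule and start from $x_1=x_2=1$. Player 3 uses step size $1/k$ whenever selected. Players 1 and 2 take turns, starting with player 1. The mover uses $1/k$ when selected and the other uses $0$, until the mover reaches the opposite endpoint of $[-1,1]$.

During a turn, the mover's error about the frozen action halves at each use of the edge $\{1,2\}$. Its gradient therefore eventually has magnitude at least $1/4$ and pushes it toward that endpoint. The sum of $1/k$ over a set of positive density diverges, so every turn ends, and $(x_1,x_2)$ cycles through the four corners forever. Yet all step sizes are square summable. None is summable, since players 1 and 2 travel an infinite distance and player 3 updates with positive frequency.

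## V. NON-MODEL-BASED APPROACH

Suppose, as in [1, Section V], that players can only evaluate their costs. Given perturbations $c_{k,i}>0$, the gradient $g_i(k)$ in the update (3) is replaced by

$$
\tilde g_i(k):=\frac{J_i\big(x_i(k)+c_{k,i},\hat x^i_{-i}(k)\big)-J_i\big(x_i(k)-c_{k,i},\hat x^i_{-i}(k)\big)}{2c_{k,i}}.
$$

**Assumption 6.** There is $\eta>0$ such that, for all $i$ and $k$, the function $J_i(\cdot,\hat x^i_{-i}(k))$ is defined and twice differentiable on $[x_i(k)-c_{k,i},\,x_i(k)+c_{k,i}]$, with $\eta$-Lipschitz second derivative there.

**Theorem 3.** *Under Assumptions 1–6, the finite-difference algorithm satisfies $x(k)\to x^*$ for every regular schedule along which $\sum_k a_{k,i}c_{k,i}^2<\infty$ for all $i$.*

*Proof.* Keep the notation $g_i(k)=F_i(\hat x^i(k))$. Taylor's formula gives $|\tilde g_i(k)-g_i(k)|\le\eta c_{k,i}^2/6$. So $x_i(k+1)$ differs from the projection in (3) by at most $r_{k,i}:=\eta a_{k,i}c_{k,i}^2/6$, and both points lie in $\Omega_i$. Hence (5), (7) and (8) remain true after adding to their right sides, respectively,

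$$
r_{k,i},\qquad N\sum_{l\in V}\sum_{k=s}^{n-1}r_{k,l},\qquad 2\operatorname{diam}(\Omega)\sum_{i\in V}r_{k,i}.
$$

In the proofs of Theorems 1 and 2, these terms are only ever summed over subsets of $K_n$. Their total is bounded by the tail of a convergent series, so it vanishes as $n\to\infty$. Both proofs therefore reach the same limiting inequalities. $\blacksquare$

Since $a_{k,i}\le1/\nu_k(i)$, the summability hypothesis of [1, Theorem 3] implies ours, and that theorem follows.

## VI. CONVERGENCE RATE OF THE ESTIMATES

Theorem 2 needs no rate for the estimates, but (7) provides one when shorter windows are used.

**Theorem 4.** *Under Assumptions 1–3 and 5, the algorithm (2)–(4) with random gossip satisfies $\|u(n)\|=O(\log n/n)$ almost surely.*

*Proof.* Let $q:=\min_e q_e$ and $s=s(n):=n-\lceil(2/q)\log n\rceil$. For large $n$, the probability that some edge is missing from $e_s,\dots,e_{n-1}$ is at most $|E_C|(1-q)^{n-s}\le|E_C|/n^2$. By the Borel–Cantelli lemma, almost surely (7) holds with this $s$ for all large $n$. Its last term is $O(\log n/n)$, because $a_{k,l}=O(1/k)$.

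Put $w(n):=n\|u(n)\|/\log n$ and fix $\rho'\in(\rho,1)$. Since $s/n\to1$, there are path-dependent constants $B$ and $n_0$ such that $2\le s<n$ and $w(n)\le\rho'w(s)+B$ for all $n>n_0$. By induction,

$$
w(n)\le\max\{B/(1-\rho'),\,w(2),\dots,w(n_0)\}\qquad\text{for all }n\ge2.\qquad\blacksquare
$$

**Remark 3.** Let $Z(k)$ be the array obtained from $\tilde x(k)$ by replacing all entries $\tilde x^i_l(k)$ with the same $l$ by their mean. The mean minimizes the sum of squared deviations, so $\|\tilde x(k)-Z(k)\|\le\|u(k)\|$. Together with $1/\nu_k(i)=O(1/k)$, Theorem 4 shows that $\|\tilde x(k)-Z(k)\|^2$ and $\|\tilde x(k)-Z(k)\|\max_i 1/\nu_k(i)$ are almost surely summable from the time when every player has updated. These are the two conclusions of [1, Theorem 1]. Our Theorems 1 and 4 use Assumption 5 only through the bound $|F_i|\le C$, which that result also uses.

## VII. CONCLUSIONS

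Under Assumptions 1–5 and the step size rule (4), convergence of the gossip algorithm of [1] follows from the existence of positive limiting link frequencies. Over a window from $\theta n$ to $n$, gossip contracts the estimation error by a fixed factor, and every player's step sizes add up to $\log(1/\theta)+o(1)$. The first fact makes the gradients asymptotically exact. The second allows strict monotonicity to be applied at the limit point farthest from the equilibrium.

## APPENDIX

*Proof of Lemma 1.* Edge $e$ is selected $q_e(1-\theta)n+o(n)$ times during $K_n$, which proves i). Next, $\nu_k(i)/k\to\sum_{e\ni i}q_e>0$, so $a_{k,i}=O(1/k)$. The successive non-zero step sizes of player $i$ are $1,\frac12,\frac13,\dots$, and therefore

$$
\sum_{k\in K_n}a_{k,i}=\sum_{r=\nu_{m-1}(i)+1}^{\nu_{n-1}(i)}\frac1r=\log\frac{\nu_{n-1}(i)}{\nu_{m-1}(i)}+o(1)\;\longrightarrow\;\log\frac1\theta .\qquad\blacksquare
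$$

*Proof of Lemma 2.* For $e=\{i,j\}$, the map $A_e$ acts only on the disjoint pairs of entries $(u^i_l,u^j_l)$ with $l\in\tilde N_I(i)\cap\tilde N_I(j)$. If $l\notin e$, it sends $(b,c)$ to $(\frac{b+c}2,\frac{b+c}2)$. If $l\in e$, one entry is $0$ and stays $0$, and the other is halved. In both cases the pair is unchanged if its entries are equal, and becomes strictly shorter otherwise. Thus, for every $u\in\mathcal U$,

$$
A_eu=u\quad\text{or}\quad\|A_eu\|<\|u\|.
$$

Suppose that every $A_e$ fixes $u$, and let $l\in N_I(i)$. If $\{i,l\}\in E_C$, then $u^i_l=u^l_l=0$. Otherwise $G_C$ contains a path $i$–$j$–$l$. Since $G_C\subseteq G_I$, player $j$ also holds an estimate of $x_l$, so $u^i_l=u^j_l=u^l_l=0$. Hence $u=0$.

Now let $\|u\|=1$, and let $P$ be a product that contains every $A_e$. Apply its factors to $u$ in order. Some factor does not fix $u$. The first such factor acts on $u$ itself, and the later factors do not increase the norm. Taking the supremum over all such $P$, we obtain

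$$
f(u):=\sup_P\|Pu\|\le\max\{\|A_eu\|:e\in E_C,\ A_eu\ne u\}<1 .
$$

Every $P$ is linear and non-expansive, so $|f(u)-f(v)|\le\|u-v\|$. Thus $f$ attains its maximum $\rho$ on the unit sphere of $\mathcal U$, and $\rho<1$. $\blacksquare$
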